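\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\x}{{\bm x}}
\renewcommand{\u}{{\bm u}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Bounding the Curse of Unrolling\\ without an Error Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiating through a contractive iteration approximates the Jacobian of its fixed point, but the error may grow before it decays. Mehmood, Knoll and Ochs explain this curse of unrolling, and the benefit of truncation, through a non-asymptotic error bound. The known proof derives a recursive inequality for the error and then solves it. We prove the same bound, with the same assumptions and constants, without either step. The contribution of each differentiated iteration is the difference between the values of one composite map at the initial point and at the fixed point. All of these composite maps contain the same number of contractions, so the bound follows by multiplying Lipschitz constants and counting the maps. The argument covers full and truncated unrolling at once.
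\end{abstract}

\section{Introduction}

In bilevel optimization, one minimizes an outer objective $\ell(\x^\star(\u),\u)$ in which $\x^\star(\u)$ solves an inner problem with parameter $\u$. The inner problem is often a fixed-point equation
\begin{equation}\label{eq:fix}
  \x=\A(\x,\u)\,,
\end{equation}
solved by the iteration
\begin{equation}\label{eq:itr}
  \x^{(i+1)}(\u):=\A(\x^{(i)}(\u),\u)\,.
\end{equation}
Gradient methods for the outer problem need the Jacobian $D\x^\star(\u)$. Algorithm unrolling estimates it by applying the chain rule to finitely many steps of \eqref{eq:itr}. Even when every step brings the iterate closer to $\x^\star(\u)$, the estimate can move away from $D\x^\star(\u)$ for a long time. This effect is known as the \emph{curse of unrolling} \cite{SBGP22}.

The main theorem of Mehmood, Knoll and Ochs \cite[Section~4.2]{MKO26} quantifies it. If $\A(\cdot,\u)$ is a $\rho$-contraction, and $T'$ undifferentiated steps are followed by $k$ differentiated ones, then the Jacobian error is at most
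\[
  \rho^k\dot e^{(0)}+k\rho^{k+T'-1}\,\Gamma e^{(0)}\,.
\]
Here $e^{(0)}$ and $\dot e^{(0)}$ are the initial errors of the iterate and of the Jacobian, and $\Gamma$ is an explicit smoothness constant. The factor $k$ accounts for the curse, and the factor $\rho^{T'}$ for its mitigation by truncation. In this paper, we read the second term directly off $k$ compositions, each consisting of $k+T'-1$ contractions and one $\Gamma$-Lipschitz map.

\subsection{Contributions}
\begin{enumerate}[label=(\roman*)]
  \item We give a short proof of the theorem of \cite{MKO26} at full strength (Theorem~\ref{thm:main}). The estimate uses the chain rule, the triangle inequality, and the fact that Lipschitz constants multiply under composition. It needs no auxiliary lemma.
  \item We record a scalar example for which the bound is an equality for all $k$ and $T'$ (Proposition~\ref{prop:sharp}), so the counting cannot be improved in general.
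\end{enumerate}

\subsection{Related Work}

\textbf{Convergence of Unrolling:}
The convergence of derivative iterates goes back to Gilbert \cite{Gil92}. Griewank and Kressner \cite{GK05} traced their lag by a factor $k$ to Jordan blocks. The closest predecessor of the theorem is due to Grazzi et al.\ \cite[Proposition~2.1]{GFPS20}, who treat $T'=0$ and $\x^{(0)}=0$ with a constant of the same form as $\Gamma$; see \cite{GPS24} for a nonsmooth extension. Ablin et al.\ \cite[Section~3.2]{APM20} obtain the order $k\rho^{k-1}$ for gradient descent and note that it is tight. Scieur et al.\ \cite{SBGP22} treat quadratic objectives through residual polynomials. Beyond the quadratic case, the proofs of the bound known to us, including that of \cite{MKO26}, pass through a recursive inequality for the Jacobian error.

\textbf{Truncation:}
Shaban et al.\ \cite{SCHB19} studied truncated backpropagation for bilevel problems. Bolte et al.\ \cite{BPV23} analyzed the differentiation of only the last step or the last few steps.

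\textbf{Origin of the Technique:}
Restarting a scheme from the exact solution at each step and telescoping the results is a classical device in the numerical analysis of differential equations, called Lady Windermere's fan \cite[Section~II.3]{HNW93}. Viewing derivative steps as contractions driven by a base iteration is also classical, as in the fiber contraction theorem of Hirsch and Pugh \cite{HP70}. We use both ideas. What we add is the observation that two consecutive restarts are the values of a single Lipschitz map at $\x^{(0)}$ and $\x^\star$.

\subsection{Notation}
We keep the notation of \cite{MKO26}. The variable $\x$ and the parameter $\u$ lie in Euclidean spaces $\X$ and $\U$. Spaces of linear maps, such as $\mathcal L(\U,\X)$, carry the operator norm. We include $0$ in $\N$, set $0^0:=1$, and read $k\rho^{k+T'-1}$ as $0$ when $k=0$. An empty composition is the identity.

\section{Preliminaries}

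The two assumptions on $\A\colon\X\times\U\to\X$ are those of \cite{MKO26}.

\begin{assumption}\label{ass:contr}
The map $\A$ is of class $C^1$, and every $\A(\cdot,\u)$ is Lipschitz with a constant $\rho(\u)\in[0,1)$.
\end{assumption}

\begin{assumption}\label{ass:lip}
For every $\u$, the maps $D_\x\A(\cdot,\u)$ and $D_\u\A(\cdot,\u)$ are Lipschitz with constants $M_\x(\u)$ and $M_\u(\u)$, and the norm of the latter is bounded by a constant $\kappa(\u)$.
\end{assumption}

\begin{remark}
The target $D\x^\star(\u)$ exists for the usual reasons. A contraction of $\X$ has exactly one fixed point, by Banach's theorem, so \eqref{eq:fix} defines $\x^\star(\u)$. The implicit function theorem states that a zero of a $C^1$ map $\Phi(\x,\u)$ at which $D_\x\Phi$ is invertible extends to a local $C^1$ branch of zeros parametrized by $\u$. It applies to $\Phi(\x,\u)=\x-\A(\x,\u)$, because Assumption~\ref{ass:contr} gives $\norm{D_\x\A(\x,\u)}\le\rho(\u)<1$ everywhere. By uniqueness the branch is $\x^\star$, which is therefore $C^1$. These two theorems serve only to give meaning to the statement.
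\end{remark}

From now on we fix $\u$ and omit it from the notation. In particular, $\A^i$ is the $i$-fold composition of $\A(\cdot,\u)$, so that $\x^{(i)}=\A^i(\x^{(0)})$. We set
\[
  J:=D\x^\star(\u)\,,\qquad
  \Gamma:=M_\x\frac{\kappa}{1-\rho}+M_\u\,.
\]

\subsection{Unrolling and Truncation}
Differentiating step $i$ of \eqref{eq:itr} gives the map
\[
  F_i(X):=D_\x\A(\x^{(i)})\,X+D_\u\A(\x^{(i)})\,,\qquad X\in\mathcal L(\U,\X)\,,
\]
which is $\rho$-Lipschitz. Forward mode with late-start index $T'\in\N$ skips the first $T'$ of these maps. From an initial guess $\dot X^{(0)}$ it computes
\begin{equation}\label{eq:fwd}
  \dot X^{(0)}_{T'}:=\dot X^{(0)}\,,\qquad
  \dot X^{(k+1)}_{T'}:=F_{T'+k}\bigl(\dot X^{(k)}_{T'}\bigr)\,.
\end{equation}
The initial errors are $e^{(0)}:=\norm{\x^{(0)}-\x^\star}$ and $\dot e^{(0)}:=\norm{\dot X^{(0)}-J}$.

\section{Bounding the Curse of Unrolling}

We state the bound, explain where each of its factors comes from, and compare the proof with the earlier one.

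\subsection{Convergence with and without Truncation}

\begin{theorem}[Mehmood, Knoll and Ochs]\label{thm:main}
Let Assumptions~\ref{ass:contr} and~\ref{ass:lip} hold. For every $\u\in\U$, $\x^{(0)}\in\X$, $\dot X^{(0)}\in\mathcal L(\U,\X)$ and $T',k\in\N$, the iterates \eqref{eq:fwd} satisfy
\begin{equation}\label{eq:main}
  \norm{\dot X^{(k)}_{T'}-J}\le\rho^k\dot e^{(0)}+k\rho^{k+T'-1}\,\Gamma e^{(0)}\,.
\end{equation}
Consequently, they converge linearly to $J$: the error is $\mathcal O(q^k)$ for every $q\in(\rho,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
  \item For $\dot X^{(0)}=D\x^{(0)}(\u)$, this is the theorem ``Convergence with Truncation'' of \cite{MKO26}. If also $T'=0$, it is their theorem ``Convergence of Derivative Iterates''.
  \item Reverse mode, run from $K=T'+k$ down to $T'$, accumulates the affine map $F_{K-1}\circ\dots\circ F_{T'}$ from the left and returns its constant term. Its output therefore satisfies \eqref{eq:main} with $\dot X^{(0)}=0$.
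\end{enumerate}
\end{remark}

\subsection{Interpretation of the Bound}

Let $G(\x)$ be the result of applying one derivative step, evaluated at $\x$, to the exact Jacobian $J$. The map $G$ is $\Gamma$-Lipschitz and sends $\x^\star$ to $J$. The proof considers the compositions that run the algorithm for $i$ steps, pass to derivatives through $G$, and finish with derivative steps. Table~\ref{tab:maps} lists them in a small case.

\begin{table}[ht]
\centering
\caption{The compositions for $T'=1$ and $k=3$. Each row ends where the next one begins, and the last row ends at $J$.}
\label{tab:maps}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Map} & \textbf{Lipschitz constant} & \textbf{Value at $\x^{(0)}$} & \textbf{Value at $\x^\star$}\\
\hline
$F_3\circ F_2\circ G\circ\A$ & $\rho^3\Gamma$ & $F_3(F_2(F_1(J)))$ & $F_3(F_2(J))$\\
$F_3\circ G\circ\A\circ\A$ & $\rho^3\Gamma$ & $F_3(F_2(J))$ & $F_3(J)$\\
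$G\circ\A\circ\A\circ\A$ & $\rho^3\Gamma$ & $F_3(J)$ & $J$\\
\hline
\end{tabular}
\end{table}

Moving $G$ one place to the left trades a derivative step for an algorithm step, and both contract by $\rho$. Every differentiated iteration thus has the same worst-case cost. In \eqref{eq:main}, the factor $k$ counts the positions available to $G$, and the exponent $k+T'-1$ counts the other factors. Truncation helps because an undifferentiated step adds a contraction to every composition without adding a position for $G$.

All $k$ worst cases can occur together. The next statement is an exact version of the tightness observed in \cite{GK05,APM20}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
For any $\rho\in[0,1)$ and $\Gamma,e^{(0)},\dot e^{(0)}\ge0$, there are a map $\A\colon\R\times\R\to\R$ satisfying Assumptions~\ref{ass:contr} and~\ref{ass:lip} and a smooth initialization $x^{(0)}$ that have these constants at $u=0$, with $\dot X^{(0)}=Dx^{(0)}(0)$, and for which \eqref{eq:main} is an equality for all $k,T'\in\N$.
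\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Comparison with the Recursive Proof}

Write $e^{(k)}$ and $\dot e^{(k)}$ for the iterate and Jacobian errors without truncation. The proof in \cite{MKO26} has five steps:
\begin{enumerate}[label=(\alph*)]
  \item a lemma bounds the perturbation of one derivative step by $\Gamma e^{(k)}$, using an estimate of $\norm J$ from Christianson \cite{Chr94};
  \item the equation for $J$ is subtracted from the derivative update, and the result is regrouped to give $\dot e^{(k+1)}\le\rho\dot e^{(k)}+\Gamma e^{(k)}$;
  \item a discrete Gr\"onwall lemma solves this inequality in terms of a convolution of the iterate errors;
  \item the recursion $e^{(k+1)}\le\rho e^{(k)}$ is solved and inserted into the convolution;
  \item the argument is run again on shifted sequences to treat truncation.
\end{enumerate}
We keep the content of (a), which produces $\Gamma$; it is the first paragraph of our proof. Steps (b)--(e) are replaced by evaluating one composition at two points and applying the triangle inequality. The earlier proof is already elementary, and the two are related: our $k$ differences are the terms that variation of constants would extract from the error recursion. The saving is that this recursion is neither derived nor solved, and that $T'$ enters only as the lower limit of a sum.

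\section{Conclusion}
The bound behind the curse of unrolling is a count of compositions with a common Lipschitz constant. There is one composition for each differentiated iteration, and each has one factor for every iteration performed. This yields the theorem of \cite{MKO26}, with or without truncation, from a single short argument.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $G(\x):=D_\x\A(\x)\,J+D_\u\A(\x)$, so that $G(\x^{(i)})=F_i(J)$. Differentiating $\x^\star(\u)=\A(\x^\star(\u),\u)$ gives $G(\x^\star)=J$. Hence $\norm J\le\rho\norm J+\kappa$, and $G$ is Lipschitz with constant $M_\x\norm J+M_\u\le\Gamma$.

Put $K:=T'+k$ and $S_i:=F_{K-1}\circ\dots\circ F_i$, with $S_K$ the identity. For $T'\le i<K$, the map
\[
  S_{i+1}\circ G\circ\A^i
  \qquad\text{sends}\qquad
  \x^{(0)}\mapsto S_i(J)
  \quad\text{and}\quad
  \x^\star\mapsto S_{i+1}(J)\,.
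\]
It is $\rho^{K-1}\Gamma$-Lipschitz, since its $K-1$ factors other than $G$ are $\rho$-Lipschitz. As $\dot X^{(k)}_{T'}=S_{T'}(\dot X^{(0)})$ and $J=S_K(J)$, and $S_{T'}$ is $\rho^k$-Lipschitz,
\begin{align*}
  \norm{\dot X^{(k)}_{T'}-J}
  &\le\norm{S_{T'}(\dot X^{(0)})-S_{T'}(J)}+\sum_{i=T'}^{K-1}\norm{S_i(J)-S_{i+1}(J)}\\
  &\le\rho^k\dot e^{(0)}+k\rho^{K-1}\,\Gamma e^{(0)}\,.
\end{align*}
This is \eqref{eq:main}, and its right side is $\mathcal O(q^k)$ for every $q>\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Take a smooth, compactly supported $\chi\colon\R\to[0,1]$ equal to $1$ on $[0,e^{(0)}]$, and put $\varphi(x):=\Gamma\int_0^x\chi(s)\,ds$. Choose $\varepsilon>0$ with $\rho+\varepsilon\Gamma<1$, and define
\[
  \A(x,u):=\rho x+\varepsilon\sin(u/\varepsilon)\,\varphi(x)\,,\qquad
  x^{(0)}(u):=e^{(0)}+\dot e^{(0)}u\,.
\]
Assumption~\ref{ass:contr} holds with $\rho(u)=\rho+\varepsilon\Gamma\,\lvert\sin(u/\varepsilon)\rvert$. Assumption~\ref{ass:lip} holds because $\varphi$, $\varphi'$ and $\varphi''$ are bounded. At $u=0$ we have $D_x\A=\rho$ and $D_u\A=\varphi$, so we may take $M_x(0)=0$ and $M_u(0)=\Gamma$. The fixed point is $0$ for every $u$. Hence $J=0$, and all four constants are as prescribed.

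At $u=0$, the iterates $x^{(i)}=\rho^ie^{(0)}$ stay in $[0,e^{(0)}]$, so $F_i(X)=\rho X+\Gamma\rho^ie^{(0)}$. With $K=T'+k$ we obtain
\[
  \dot X^{(k)}_{T'}
  =\rho^k\dot e^{(0)}+\sum_{i=T'}^{K-1}\rho^{K-1-i}\,\Gamma\rho^ie^{(0)}
  =\rho^k\dot e^{(0)}+k\rho^{k+T'-1}\,\Gamma e^{(0)}\,.\qedhere
\]
\end{proof}

\end{document}
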